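# On the Evolvability of Polynomial Threshold Functions under Unknown Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A product distribution $D_p$ over $\{0,1\}^n$ sets each variable $x_i$ to $1$ independently, with its own probability $p_i$. Diochnos (2021) gave a mechanism that evolves monotone conjunctions with a *uniform setup*, that is, without being told the distribution, when all the $p_i$ share one value from a restricted range. We prove that for every fixed $d$, all polynomial threshold functions of degree $d$ are evolvable with a uniform setup under *all* product distributions. This covers halfspaces with arbitrary weights, decision lists, $d$-CNF and $d$-DNF. The loss is Valiant's Boolean loss, the resources are polynomial in $n$ and $1/\varepsilon$, and nothing is assumed about the margin or about $p\in[0,1]^n$. The proof shows that correlations with an unknown threshold function suffice to recover the distribution itself. Some assumption on the target is necessary: we exhibit a class that is evolvable under each known distribution with $p\in[1/3,2/3]^n$, but needs $2^{\Omega(\sqrt n)}$ resources when $p$ is unknown.

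## 1. Introduction

In the model of *evolvability* of Valiant (2009), a hypothesis improves through mutation and selection. Its only feedback is an estimate of its correlation with an ideal function. Feldman (2008) proved that this process has exactly the power of learning from *correlational statistical queries* (CSQs). If the distribution of the inputs is built into the mechanism, CSQs simulate all statistical queries, and rich classes are evolvable. If the distribution is arbitrary and unknown, even conjunctions are not evolvable (Feldman, 2011).

**Importance of the Problem and Motivation.** A mechanism that contains a description of its environment leaves open how that description was acquired. Diochnos (2021) studies the intermediate requirement that a single mechanism should serve a whole family of distributions. He meets it for monotone conjunctions and a one-parameter family of product distributions, and asks about broader families and other concept classes. Behind these questions lies a basic one: when the variables are independent, does evolution need to know their probabilities at all?

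**Brief Overview of Contributions.** For threshold functions of bounded degree, we show that it does not. For general concept classes, we show that it does.

### 1.1 Models Related to Our Work

#### 1.1.1 Evolvability

The *performance* of a hypothesis $h$ for a target $c:\{0,1\}^n\to\{-1,1\}$ under a distribution $D$ is
$$\mathrm{Perf}_D(h,c)=\mathbf E_{x\sim D}[h(x)c(x)].$$
In each generation, a polynomial-time mutator proposes variants of the current hypothesis. Selection keeps a variant whose empirical performance is noticeably better if one exists, and a nearly neutral variant otherwise. As in Feldman (2008) and Kanade, Valiant, and Vaughan (2010), hypotheses may be randomized Boolean functions.

A class is *evolvable* if, from every initial hypothesis, performance $1-\varepsilon$ is reached with probability $1-\varepsilon$, using resources polynomial in $n$ and $1/\varepsilon$. It is evolvable *with a uniform setup* over a family $\mathcal D$ if the same representations, mutator and parameters work for every $D\in\mathcal D$.

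#### 1.1.2 Statistical Queries

A *statistical query* (Kearns, 1998) is an efficiently computable function $\psi(x,b)\in[-1,1]$. An oracle answers it with $\mathbf E_D[\psi(x,c(x))]$, up to an adversarial additive error $\tau$ called the *tolerance*. The query is *correlational* if $\psi(x,b)=b\,\varphi(x)$. An efficient learner uses polynomial time and inverse-polynomial tolerance.

### 1.2 Related Work

Monotone conjunctions are evolvable under the uniform distribution (Valiant, 2009) and under product distributions with a common bias (Diochnos, 2016, 2021). Diochnos and Turán (2009) allow distinct biases bounded away from $0$ and $1$, but replace correlation by covariance. Kanade et al. (2010) evolve homogeneous halfspaces under spherically symmetric and product normal distributions. Chen, Koehler, Moitra, and Yau (2020) derive evolution algorithms for unknown reweightings of certain known distributions from learners that tolerate Massart noise. On the Boolean cube, they show that the corresponding noisy problem needs superpolynomially many statistical queries.

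On the negative side, decision lists and halfspaces are not evolvable distribution-independently (Feldman, 2008). The lower bound for conjunctions holds even for distributions within a pointwise factor $3$ of uniform (Feldman, 2011). The latter paper also evolves large-margin halfspaces under all distributions, but with a non-linear loss, which gives a stronger model. With Boolean loss and an unknown product distribution on the cube, we know of no earlier polynomial bound for halfspaces, or even for decision lists.

Our task resembles estimation from truncated samples (Kontonis, Tzamos, & Zampetakis, 2019; Fotakis, Kalavasis, & Tzamos, 2020; Lee, Mehrotra, & Zampetakis, 2024; see also arXiv:2612.08812). There one observes the positive examples. Here one observes only signed averages, in which positive and negative examples can cancel. Phase 4 of our algorithm adapts an idea of Kontonis et al.

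### 1.3 Bringing the Different Models Together

Every statistical query splits as $\psi_0(x)+b\,\psi_1(x)$ (Bshouty & Feldman, 2002). The second part is correlational, and the first can be evaluated once the distribution is known. It is therefore enough to recover $p$. An accurate hypothesis $h$ would reveal $p$, since $\mathbf E[c\,h\,x_i]\approx p_i$. However, we need $p$ in order to find $h$.

Low-degree approximation breaks this circle at constant accuracy, but the required degree grows with the accuracy. To continue at a *fixed* degree, we use the inequality
$$\mathbf E_p[cR]\le \mathbf E_p|R|. \tag{1}$$
It is an equality whenever $cR\ge0$ everywhere, which is the observation behind the theorem of Chow (1961).

Suppose that a candidate $q$ satisfies $\mathbf E_p[cR]>\mathbf E_q|R|$ for some $R$. Both sides of this inequality are available to the learner. By (1), the known function $|R|$ has a larger mean under $p$ than under $q$, and this indicates a direction in which to move $q$. Our main task is to show that, after suitable preparation, every wrong candidate is refuted by a polynomial of constant degree, by an amount proportional to its error.

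### 1.4 Contributions

**Theorem 1** (Informal Version of Theorems 3 and 4)**.** *For every fixed $d$, an unknown product distribution can be recovered in polynomial time from correlations with an unknown threshold function of degree $d$. Consequently, these functions are evolvable with a uniform setup over all product distributions.*

**Theorem 2** (Informal Version of Theorem 5)**.** *Some class is evolvable under every known $D_p$ with $p\in[1/3,2/3]^n$, but is not evolvable with a uniform setup over these distributions.*

Thus neither hypothesis of Theorem 1 can simply be dropped. Feldman's lower bound applies without independence, and Theorem 2 applies without the threshold structure.

Theorem 1 has two limitations. The degree of the polynomial bound depends on $d$, and our proof makes it large even for $d=1$. Also, the mutator comes from Feldman's general simulation, so it is not the (1+1) evolutionary algorithm studied by Diochnos (2021).

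## 2. Preliminaries

A *polynomial threshold function* (PTF) of degree $d$ is a function $c=\operatorname{sgn}A$, where $A$ is multilinear of degree at most $d$ and $\operatorname{sgn}0=1$. After adding a small constant, we may assume that $A$ has no zero on $\{0,1\}^n$.

For $q\in[0,1]^n$, the symbols $\mathbf E_q$, $\mathbf{Pr}_q$ and $\|\cdot\|_q$ denote expectation, probability and the $L^2$ norm under $D_q$. Put $v_i(q)=q_i(1-q_i)$ and $v_S(q)=\prod_{i\in S}v_i(q)$.

For a function $F$, let $F_{i,b}$ be $F$ with $x_i$ set to $b$. Let $\partial_iF=F_{i,1}-F_{i,0}$ and $\partial_S=\prod_{i\in S}\partial_i$. We have the orthogonal expansion
$$F=\sum_S a_S\prod_{i\in S}(x_i-q_i),\qquad a_S=\mathbf E_q[\partial_SF],\qquad \|F\|_q^2=\sum_S v_S(q)\,a_S^2 .$$
Its truncation to $|S|\le k$ is written $F^{\le k}$. If $F$ has degree at most $k$, then
$$\sum_T v_T(q)\|\partial_TF\|_q^2=\sum_S2^{|S|}v_S(q)a_S^2\le2^k\|F\|_q^2. \tag{2}$$
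The $L^2$ norm barely registers variables that are almost constant, so we also use the norm
$$N_q(F)=\max_{T\subseteq[n]}\|\partial_TF\|_q ,$$
where $T=\emptyset$ is included.

Draw $x\sim D_q$, and obtain $x'$ by resampling each coordinate with probability $1/k$. Then
$$\mathbf E\big[(F(x)-F(x'))^2\big]=2\sum_S\Big(1-(1-\tfrac1k)^{|S|}\Big)v_S(q)a_S^2\ \ge\ \|F-F^{\le k}\|_q^2. \tag{3}$$

We use four published results.

**Proposition 1** (Feldman, 2008)**.** *A class is evolvable with a uniform setup over $\mathcal D$ if and only if one efficient, possibly randomized, CSQ algorithm learns it under every $D\in\mathcal D$.*

**Proposition 2** (Blum, Frieze, Kannan, & Vempala, 1998; Dunagan & Vempala, 2008)**.** *Halfspaces over $\{0,1\}^N$ are efficiently learnable from statistical queries under arbitrary distributions.*

**Proposition 3** (Harsha, Klivans, & Meka, 2014; Diakonikolas, Raghavendra, Servedio, & Tan, 2014)**.** *For every $d$ there is a sequence $\omega(k)\to0$ such that $\mathbf{Pr}[c(x)\ne c(x')]\le\omega(k)$ for every PTF $c$ of degree $d$, in any dimension and under any product distribution.*

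The cited papers treat the uniform distribution. The general case follows by the reduction of Blais, O'Donnell, and Wimmer (2010). Draw two independent points from $D_q$, and let $n$ uniform bits choose between them coordinate by coordinate. Then $c$ is a PTF of degree $d$ in those bits, and flipping a bit resamples a coordinate.

Fix $d_0$ with $4\omega(d_0)\le1/2$. By (3), every PTF $c$ of degree $d$ satisfies, for every $p$,
$$\mathbf E_p[c\cdot c^{\le d_0}]=\|c^{\le d_0}\|_p^2\ge1/2. \tag{4}$$

**Proposition 4** (Carbery & Wright, 2001)**.** *If $A$ is a polynomial of degree at most $d$ in independent Gaussian variables and $\mathbf E[A^2]=1$, then $\mathbf{Pr}[|A|\le s]=O(d\,s^{1/d})$.*

### 2.1 The Algorithm

From now on, a *constant* depends only on $d$. To *guess* an object means to try all of its polynomially many values, with real numbers taken from an inverse-polynomial grid. To *clip* a number to an interval means to replace it by the nearest point of that interval.

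A test function $\varphi$ yields the estimate
$$\mathrm{est}_i(\varphi)=\frac{\mathbf E_p[c\,\varphi\,x_i]}{\mathbf E_p[c\,\varphi]}=p_i+\frac{\mathbf E_p[c\,\varphi\,(x_i-p_i)]}{\mathbf E_p[c\,\varphi]}. \tag{5}$$

**Algorithm 1:** Recovering a product distribution from correlations.

**Input:** $n$, an accuracy $\zeta\in(0,1)$, and a CSQ oracle for $c$ under $D_p$.
**Output:** one candidate for $p$ for each sequence of guesses.

1. Fix the almost constant variables. Guess a restriction of constantly many others, after which no variable has a large effect on $A$.
2. Guess a test function for which (5) has bounded total error.
3. Use this estimate to find better test functions, and obtain a narrow box $\mathcal Q$ containing $p$.
4. Learn $c$ to constant accuracy, and use (5) to reduce the total error to a small constant $\Delta_0$.
5. Set $\Delta=\Delta_0$. While $\Delta>\zeta/\sqrt n$:
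   - (a) re-estimate each coordinate of the candidate $q$ separately;
   - (b) maximize $\mathbf E_p[cR]-\mathbf E_q|R|$ over polynomials of constant degree with $\|R\|_q\le1$, and if the value is large, move $q$ in the direction that increases $\mathbf E_q|R|$;
   - (c) decrease $\Delta$ by a constant factor.

Section 4 specifies each phase.

## 3. Foundations for Evolvability

The estimates in this section do not deteriorate when biases approach $0$ or $1$. The first is a form of the global hypercontractive inequality of Keevash, Lifshitz, Long, and Minzer (2024). We include a short proof.

**Lemma 1** (Fourth Moments)**.** *Let $y_1,\dots,y_n$ be independent and centered, with $\mathbf E y_i^2=v_i$ and $\mathbf Ey_i^4\le v_i$. Every multilinear $B(y)$ of degree at most $d$ satisfies*
$$\mathbf E B^4\le16^d\sum_Tv_T\|\partial_TB\|^4 .$$
*In particular, on the cube, $\mathbf E_qB^4\le32^dN_q(B)^4$.*

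*Proof.* For $B=\sum_Sb_S\prod_{i\in S}y_i$, put $[B]=\sum_S4^{|S|}v_Sb_S^2$. We show by induction on $n$ that
$$\mathbf E[B^2B'^2]\le\sum_T3^{|T|}v_T[\partial_TB][\partial_TB']$$
for all multilinear $B,B'$. The case $n=0$ is an equality.

Write $B=U+y_nV$ and $B'=U'+y_nV'$. By Cauchy–Schwarz, $\mathbf E|y_n|^3\le v_n$. Expanding and applying $2|ab|\le a^2+b^2$ to the mixed terms gives
$$\mathbf E_{y_n}[B^2B'^2]\le U^2U'^2+4v_n(U^2V'^2+V^2U'^2)+3v_nV^2V'^2 .$$
Apply the induction hypothesis to the four products. For $n\notin T$ we have $[\partial_TB]=[\partial_TU]+4v_n[\partial_TV]$ and $[\partial_{T\cup\{n\}}B]=[\partial_TV]$, which completes the induction.

Now take $B'=B$ and use $[\partial_TB]\le4^{d-|T|}\|\partial_TB\|^2$. The last assertion follows from (2). □

**Lemma 2** (Change of Distribution)**.** *Let $p\in(0,1)^n$ and $q\in[0,1]^n$. Put $\lambda_i=(p_i-q_i)^2/(v_i(p)+v_i(q))$, and suppose that $\sum_i\lambda_i\le K$. On polynomials of degree at most $k$, the norms $N_p$ and $N_q$ differ by a factor of at most $e^K7^{k/2}$.*

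*Proof.* First consider one variable. We have
$$v(p)\le v(q)+|p-q|\le v(q)+\tfrac12\big(\lambda+v(p)+v(q)\big),$$
so $v(p)\le3v(q)+\lambda$. Also, $(p-q)^2\le\lambda/2$ and $2|ab(p-q)|\le\lambda a^2+(v(p)+v(q))b^2$. Hence
$$\mathbf E_p\big[(a+b(x-q))^2\big]=(a+b(p-q))^2+v(p)b^2\le(1+\lambda)a^2+7(v(q)+\lambda)b^2 .$$
Inequalities between positive semidefinite forms are preserved by tensor products. So if $R$ has coefficients $a_S$ in its expansion at $q$, then
$$\|R\|_p^2\le e^K7^k\sum_Sa_S^2\prod_{i\in S}(v_i(q)+\lambda_i)=e^K7^k\sum_T\Big(\prod_{i\in T}\lambda_i\Big)\|\partial_TR\|_q^2\le e^{2K}7^kN_q(R)^2 .$$
Apply this to every derivative of $R$. The argument is symmetric in $p$ and $q$. □

**Definition 1** (Flat Polynomial)**.** *A polynomial $A$ is $\kappa$-flat under $D_p$ if $\|\partial_TA\|_p\le\kappa\|A\|_p$ for every nonempty $T$.*

Flatness is stronger than having small influences, because the derivatives are not discounted by the variances. The next lemma is in the spirit of the regularity lemma of Diakonikolas, Servedio, Tan, and Wan (2014). It produces only one good restriction, but the size of that restriction is independent of $p$.

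**Lemma 3** (A Flat Restriction Exists)**.** *For all $d$ and $\kappa>0$ there is a number $k_0$ with the following property. For every $p\in(0,1)^n$ and every nowhere-zero $A$ of degree at most $d$, some restriction of at most $k_0$ variables makes $A$ $\kappa$-flat.*

*Proof.* All norms are under $D_p$. Let $M_j$ be the largest norm of a restriction of $A$ that fixes at most $j$ variables.

For $|T|\le d$ we have $\|\partial_TA\|\le2^dM_d$, since $\partial_TA$ is a signed sum of $2^{|T|}$ restrictions. Fixing a set $J$ to values $\sigma$ gives the polynomial
$$\sum_{T\subseteq J,\ |T|\le d}\ \prod_{i\in T}(\sigma_i-p_i)\cdot\mathbf E_{x_J}[\partial_TA].$$
Hence $M_j\le(2j+2)^dM_d$.

Put $m=\lfloor4\cdot36^d/\kappa^2\rfloor+1$ and $L=d\,2^{dm}$. The sequence $M_d,M_{d+L},M_{d+2L},\dots$ grows at most polynomially, so it cannot keep doubling. Thus $M_{j+L}\le2M_j$ for some $j$ bounded in terms of $d$ and $\kappa$. Let $B$ be a restriction attaining $M_j$, scaled so that $\|B\|=1$. Every restriction of $B$ that fixes at most $L$ variables has norm at most $2$.

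Suppose that no restriction of $B$ fixing at most $dm$ variables is flat. Build a decision tree of depth $m$ as follows. At a node $\nu$, with restricted polynomial $B_\nu$, query a nonempty set $T_\nu$ of at most $d$ free variables such that $\|\partial_{T_\nu}B_\nu\|>\kappa\|B_\nu\|$. The set $J$ of all queried variables has size at most $L$.

On each level, the average of $\|B_\nu\|^2$ under $D_p$ is $1$. The sets queried along any one path are distinct. Summing over the $m$ levels therefore gives
$$m\kappa^2\le\sum_{T\subseteq J}\|\partial_TB\|^2. \tag{6}$$

Now regard $B$ as a multilinear map $u\mapsto B(u,\cdot)$ from $\mathbb R^J$ to the $L^2$ space of the remaining variables. Its norm is at most $2$ on $\{0,1\}^J$, and hence on $[0,1]^J$.

By Chebyshev's extremal inequality, a real polynomial of degree $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $6^d$ on $[-3,3]$. Apply this along lines through the center of $[0,1]^J$, after taking inner products with unit vectors. It follows that the norm of $B$ is at most $2\cdot6^d$ on $[-1,2]^J$. For each $u\in\{0,1\}^J$, Parseval's identity then gives
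$$\sum_{T\subseteq J}\|\partial_TB(u,\cdot)\|^2=\mathbf E_{\sigma\in\{-1,1\}^J}\|B(u+\sigma,\cdot)\|^2\le4\cdot36^d .$$
Averaging over $u$ contradicts (6). So $k_0$ can be taken to be $dm$ plus the bound on $j$. □

The last lemma uses the invariance method of Mossel, O'Donnell, and Oleszkiewicz (2010).

**Lemma 4** (Flat Polynomials Are Rarely Small)**.** *For all $d$ and $\eta>0$ there are $s,\kappa>0$ with the following property. If $A$ is nowhere zero, has degree at most $d$, is $\kappa$-flat and has $\|A\|_p=1$, then $c=\operatorname{sgn}A$ satisfies*
$$\mathbf{Pr}_p[|A|\le s]\le\eta\qquad\text{and}\qquad\|\partial_ic\|_p\le3\sqrt\eta\quad\text{for all }i.$$

*Proof.* Take a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-s,s]$, vanishes outside $[-2s,2s]$, and has $|\psi'''|=O(s^{-3})$. Replace the variables $x_i-p_i$, one at a time, by centered Gaussians of variance $v_i=v_i(p)$. Every hybrid satisfies the hypotheses of Lemma 1, and gives multilinear polynomials the same $L^2$ norms.

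By Taylor's theorem, the total change in $\mathbf E\psi(A)$ is $O(s^{-3})\sum_iv_i\mathbf E|\partial_iA|^3$, where the $i$-th expectation is under the $i$-th hybrid. Cauchy–Schwarz, Lemma 1, flatness and (2) give
$$\sum_iv_i\mathbf E|\partial_iA|^3\le\Big(\sum_iv_i\|\partial_iA\|_p^2\Big)^{1/2}\Big(16^dd\sum_{T\ne\emptyset}v_T\|\partial_TA\|_p^4\Big)^{1/2}\le d\,32^{d/2}\kappa .$$
By Proposition 4,
$$\mathbf{Pr}_p[|A|\le s]=O\big(d\,s^{1/d}+d\,32^{d/2}\kappa/s^3\big).$$
Choose $s$, and then $\kappa\le s\sqrt\eta$, so that this is at most $\eta$.

If $\partial_ic(x)\ne0$, then $|A(x)|\le|\partial_iA(x)|$. This event has probability at most $\eta+\kappa^2/s^2\le2\eta$. Hence $\|\partial_ic\|_p^2\le8\eta$. □

## 4. Analysis of the Algorithm

The order in which the constants are chosen matters. First set
$$K_1=4d_0+5,\qquad C_0=e^{K_1}7^{d_0/2},\qquad C_1=2^{d_0+2}C_0^2,$$
$$C_2=e\,7^{d/2},\qquad C_3=4C_2\,32^{d/2},\qquad K_2=14C_3,\qquad \alpha=\frac1{16(3+9K_2^2)} .$$
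Next set $\eta=\min\{\alpha/4,(2400C_1)^{-2}\}$. Take $s$ and $\kappa$ from Lemma 4, decreasing $\kappa$ so that $\kappa\le32^{-d/2}/4$. Take $k_0$ from Lemma 3. Lemma 10 will produce a degree $\ell$ and a constant $\rho\in(0,1/16]$ from the constants chosen so far. Finally, set
$$\Delta_0=\min\{\alpha/4,\ \rho/2,\ 1/(4C_3)\}.$$

We follow the run in which all guesses are correct. Every step leaves room for inverse-polynomial numerical errors, which Section 4.4 accounts for.

### 4.1 Passing to a Flat Subcube

**Lemma 5** (Phase 1)**.** *It suffices to estimate $p$ within $\ell_1$ distance $\zeta/2$ under the following additional assumptions: every $v_i(p)$ is at least a known inverse polynomial in $n/\zeta$, and $A$ is $\kappa$-flat with $\|A\|_p=1$.*

*Proof.* Put $\xi=\zeta/(4n)$ and $W=2\cdot4^{d_0}(n+1)^{d_0}$. For each $i$ and $b$, let
$$m_{i,b}=\max_{S\not\ni i,\ |S|\le d_0}\Big|\mathbf E_p\Big[c\cdot\mathbf 1\{x_i=b\}\prod_{j\in S}x_j\Big]\Big| .$$
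The function $c_{i,b}$ is a PTF, and $|\partial_Sc_{i,b}|\le2^{|S|}$. So the absolute values of the monomial coefficients of $(c_{i,b})^{\le d_0}$ sum to at most $W/2$. By (4),
$$\mathbf{Pr}_p[x_i=b]/W\le m_{i,b}\le\mathbf{Pr}_p[x_i=b].$$

Estimate $m_{i,b}$ within $\xi/(4W)$. If the estimate is at most $\xi/(2W)$, fix $x_i=1-b$ and report $1-b$ for $p_i$. The reported value is correct within $\xi$. Every remaining variable takes both values with probability at least $\xi/(4W)$.

Among the remaining variables, guess the restriction given by Lemma 3, and guess the biases of its variables within $\xi$. The fixed variables contribute at most $n\xi\le\zeta/2$ to the error.

The fixed variables define a subcube of probability $\pi\ge\frac12(\xi/(4W))^{k_0}$. Guess $\pi$ as well. Multiplying queries by the indicator of the subcube, and dividing the answers by $\pi$, gives an oracle for the restricted problem with any desired inverse-polynomial tolerance. By independence, the free variables keep their biases. Rescaling $A$ does not change $c$. □

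We keep the names $c$, $A$ and $p$ for the restricted problem.

### 4.2 Reaching Constant Accuracy

**Lemma 6** (Phase 2: Bounded Total Error)**.** *With polynomially many guesses, we obtain $q\in[0,1]^n$ such that $\sum_i(q_i-p_i)^2/v_i(p)\le K_1$.*

*Proof.* Write $\hat c(S)=\sqrt{v_S(p)}\,\mathbf E_p[\partial_Sc]$. Call $S$ *heavy* if $|S|\le d_0$ and $\hat c(S)^2\ge\frac14(n+1)^{-d_0}$. By (4), the sum of $\hat c(S)^2$ over heavy sets is at least $1/4$. On the other hand,
$$\sum_{|S|\le d_0}\ \sum_{i\notin S}\hat c(S\cup\{i\})^2\le d_0+1 .$$
So some heavy $S$ satisfies $\sum_{i\notin S}\hat c(S\cup\{i\})^2\le4(d_0+1)\hat c(S)^2$.

Guess $S$ and the values $p_j$ for $j\in S$, and use these values as $q_j$. For $\varphi=\prod_{j\in S}(x_j-p_j)$ and $i\notin S$, equation (5) reads
$$\mathrm{est}_i(\varphi)-p_i=\sqrt{v_i(p)}\ \hat c(S\cup\{i\})/\hat c(S).$$
The denominator in (5) is $\sqrt{v_S(p)}\,\hat c(S)$, whose absolute value is at least an inverse polynomial. Let $q_i$ be the estimate clipped to $[0,1]$. Exact arithmetic gives the bound $4(d_0+1)=K_1-1$. □

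This estimate can still be far too small, in relative terms, on variables that are rarely $1$. The next phase corrects this.

**Lemma 7** (Phase 3: Small Relative Error)**.** *We can compute $q'$ with $|q'_i-p_i|\le v_i(p)/100$ for all $i$.*

*Proof.* With $q$ from Lemma 6, maximize $\mathbf E_p[cR]$ over polynomials $R$ of degree at most $d_0$ with $N_q(R)\le1$. By Lemma 2, the norms $N_p$ and $N_q$ of such polynomials differ by a factor of at most $C_0$.

Consider $c^{\le d_0}$, taken under $D_p$. For $|T|\le d_0$, its derivative $\partial_T$ is a truncation of $\partial_Tc$. Hence $N_p(c^{\le d_0})\le2^{d_0}$, and by (4) the optimum is at least $1/(2^{d_0+1}C_0)$. Find a solution with at least half this value and rescale it. This gives a known $R$ with
$$\mathbf E_p[cR]\ge1,\qquad N_p(R)\le C_1 .$$

Fix $i$. We have $\|R_{i,b}\|_p\le2C_1$, so Lemma 4 gives
$$\|\partial_ic\|_p\,\|R_{i,b}\|_p\le6C_1\sqrt\eta\le1/400 .$$
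Since $\mathbf E_p[cR]$ is an average of the two numbers $\mathbf E_p[c_{i,b}R_{i,b}]$, one of them is at least $1$. For that $b$, the bound $|c-c_{i,b}|\le|\partial_ic|$ yields $\mathbf E_p[cR_{i,b}]\ge0.99$. Two queries therefore identify $\varphi\in\{R_{i,0},R_{i,1}\}$ with $\mathbf E_p[c\varphi]\ge1/2$.

As $\varphi$ does not depend on $x_i$,
$$\big|\mathbf E_p[c\varphi(x_i-p_i)]\big|=v_i(p)\,\big|\mathbf E_p[\varphi\,\partial_ic]\big|\le v_i(p)/400 .$$
Thus $\mathrm{est}_i(\varphi)$ is within $v_i(p)/200$ of $p_i$. □

We now fix weights, a box and a Euclidean norm for the rest of the algorithm:
$$w_i=v_i(q'),\qquad\mathcal Q=\prod_i\Big[q'_i-\frac{w_i}{50},\ q'_i+\frac{w_i}{50}\Big],\qquad\|u\|_*^2=\sum_i\frac{u_i^2}{w_i}.$$
Then $p\in\mathcal Q\subset(0,1)^n$. Every $q\in\mathcal Q$ satisfies $|v_i(q)/w_i-1|\le1/50$ and $|q_i-p_i|\le w_i/25$. Clipping to $\mathcal Q$ never increases $|q_i-p_i|$.

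For $q\in\mathcal Q$, define
$$r_i=\frac{p_i-q_i}{v_i(q)},\qquad z=\sum_ir_i(x_i-q_i),\qquad\theta=\|z\|_q .$$
Then $|r_i|\le1$ and $0.99\|q-p\|_*\le\theta\le1.02\|q-p\|_*$. The density of $D_p$ with respect to $D_q$ is
$$G=\prod_i\big(1+r_i(x_i-q_i)\big),\qquad\text{with}\qquad\|G\|_q^2=\prod_i\big(1+r_i^2v_i(q)\big)\le e^{\theta^2}. \tag{7}$$

The next phase applies the low-degree algorithm of Linial, Mansour, and Nisan (1993) to the product of the target and this density, following Kontonis et al. (2019).

**Lemma 8** (Phase 4: Small Total Error)**.** *We can compute a point of $\mathcal Q$ within distance $\Delta_0$ of $p$ in the norm $\|\cdot\|_*$.*

*Proof.* Let $q$ be the vector of Lemma 6 clipped to $\mathcal Q$, so that $\theta^2\le2K_1$. Since $|r_i|\le1$,
$$\mathbf E_qG^4\le\prod_i\big(1+11r_i^2v_i(q)\big)\le e^{11\theta^2}.$$
With $x,x'$ as in (3), the product form of $G$ gives $\mathbf E(G(x)-G(x'))^2\le2\theta^2e^{\theta^2}/k$. Put $F=cG$. By (3), Cauchy–Schwarz and Proposition 3,
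$$\|F-F^{\le k}\|_q^2\le8e^{11\theta^2/2}\sqrt{\omega(k)}+4\theta^2e^{\theta^2}/k .$$
Let $\beta=\Delta_0^2/68$, and choose a constant $k$ that makes the right side at most $\beta^2/4$.

The coefficients of $F$ can be queried, because $\mathbf E_q[F\varphi]=\mathbf E_p[c\varphi]$. So we can compute a polynomial $P$ with $\|F-P\|_q\le\beta$. Let $h=\operatorname{sgn}P$. Wherever $h\ne c$ we have $G\le|F-P|$, and therefore $\mathbf{Pr}_p[h\ne c]\le\beta$.

In the error term of (5), we may replace $ch$ in the numerator by $ch-1$. Bessel's inequality then gives
$$\sum_i\frac{(\mathrm{est}_i(h)-p_i)^2}{v_i(p)}\le\frac{\|ch-1\|_p^2}{(1-2\beta)^2}\le16\beta .$$
After clipping to $\mathcal Q$, the distance to $p$ is at most $\sqrt{17\beta}=\Delta_0/2$. □

### 4.3 Convergence

In this section we know a point $q\in\mathcal Q$ and a number $\Delta\le\Delta_0$ such that $\|q-p\|_*\le\Delta$. By (7) and orthogonality,
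$$\|G-1\|_q\le2\Delta,\qquad\|G-1-z\|_q\le\big(e^{\theta^2}-1-\theta^2\big)^{1/2}\le2\Delta^2. \tag{8}$$
In particular, $D_p$ and $D_q$ are within total variation distance $\Delta$. Since $N_p(A)=1$, Lemmas 2, 1 and 4 give, respectively,
$$N_q(A)\le C_2,\qquad\mathbf E_qA^4\le32^dC_2^4,\qquad\mathbf{Pr}_q[|A|\le s]\le\eta+\Delta\le\alpha/2. \tag{9}$$

The first step of each round prevents the error from concentrating on a few highly biased variables.

**Lemma 9** (Phase 5a: Coordinate Errors)**.** *We can move each $q_i$ towards $p_i$, without passing it, so that afterwards $|q_i-p_i|\le K_2\Delta w_i$ for all $i$.*

*Proof.* Fix $i$, choose $b$ with $\mathbf{Pr}_q[x_i=b]\le1/2$, and let $\pi=\mathbf{Pr}_p[x_i=b]$. Then $\pi\le3w_i$. Define
$$\Lambda=\max\big\{\mathbf E_p[c\cdot\mathbf 1\{x_i=b\}\,R]\ :\ \mathbf E_q|R|\le1,\ \|R\|_q\le C_3\big\},$$
where $R$ ranges over polynomials of degree at most $d$ that do not involve $x_i$.

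For feasible $R$, the objective is at most $\pi\,\mathbf E_p|R|$. By (8), this is at most $\pi(1+2C_3\Delta)$.

For a lower bound, Hölder's inequality and Lemma 1 give $\mathbf E_p|A|\ge(\mathbf E_pA^4)^{-1/2}\ge32^{-d/2}$. We also have $\|A_{i,b}-A\|_p\le\kappa$ and $\|A_{i,b}\|_q\le2C_2$. So, by (8),
$$\mathbf E_q|A_{i,b}|\ge32^{-d/2}-\kappa-4C_2\Delta\ge\tfrac12\,32^{-d/2}.$$
Thus $R=A_{i,b}/\mathbf E_q|A_{i,b}|$ is feasible. It has the sign of $c_{i,b}$, so its value is $\pi\,\mathbf E_p|R|\ge\pi(1-2C_3\Delta)$.

We conclude that $|\Lambda-\pi|\le6C_3\Delta w_i$. Computing $\Lambda$ therefore gives an interval of radius $7C_3\Delta w_i$ that contains $p_i$. Compute these intervals for all $i$, and then clip $q$ to them. □

The new $q$ still lies in $\mathcal Q$ and within distance $\Delta$ of $p$, so (8) and (9) hold for it. Define the concave function
$$\Gamma(R)=\mathbf E_p[cR]-\mathbf E_q|R|.$$
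The following lemma is the central step. The degree $\ell$ does not depend on $\Delta$.

**Lemma 10** (A Wrong Distribution Is Refuted at Constant Degree)**.** *There are constants $\ell$ and $\rho\in(0,1/16]$ with the following property. If $\|q-p\|_*\ge\Delta/2$ and $|q_i-p_i|\le K_2\Delta w_i$ for all $i$, then some $R$ of degree at most $\ell$ has $\|R\|_q\le1$ and $\Gamma(R)\ge4\rho\Delta$.*

*Proof.* We multiply $A$ by a nonnegative polynomial that emphasizes the region where $D_p$ exceeds $D_q$.

Let $y=z/\theta$. Under $D_q$, this is a sum of independent centered terms with total variance $1$. By the two hypotheses, each term is bounded by $3K_2$. Hence $\mathbf E_qy^4\le3+9K_2^2$, and
$$\mathbf E_qe^{\lambda y}\le\exp\big(\lambda^2e^{3K_2|\lambda|}/2\big)\qquad\text{for all real }\lambda. \tag{10}$$
By Hölder's inequality,
$$\mathbf E_q\max(y,0)=\tfrac12\mathbf E_q|y|\ge\tfrac12(3+9K_2^2)^{-1/2}.$$
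The Paley–Zygmund inequality now gives $\mathbf{Pr}_q[y\ge\alpha]\ge\alpha$. Together with (9), this yields
$$\mathbf{Pr}_q\big[y\ge\alpha\text{ and }|A|>s\big]\ge\alpha/2. \tag{11}$$

Put $t=2(C_2+2)/(s\alpha^3)$. For an integer $k$ to be chosen, let
$$P(y)=\Big(1+\frac{ty}{2k}\Big)^{2k},\qquad\text{so that}\qquad0\le P(y)\le e^{t|y|}.$$
We split $\mathbf E_q[\,|A|P(y)\,y\,]$ into three ranges.

- On $y\ge0$ the integrand is nonnegative and $P(y)\ge ty$. By (11), this range contributes at least $s\alpha^3t/2=C_2+2$.
- On $-4k/t\le y<0$ we have $P(y)\le1$. This range contributes at least $-\|A\|_q\|y\|_q\ge-C_2$.
- The range $y<-4k/t$ contributes at least $-C_2\,\frac t{4k}\big(\mathbf E_q[y^4e^{2t|y|}]\big)^{1/2}$. By (10), a sufficiently large constant $k$ makes this at least $-1$.

Therefore $R_0=A\cdot P(y)$ satisfies $\mathbf E_q[\,|R_0|\,z\,]\ge\theta\ge\Delta/3$. Its degree is at most $\ell=d+2k$. By (9) and (10),
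$$\|R_0\|_q\le(\mathbf E_qA^4)^{1/4}\big(\mathbf E_qe^{4t|y|}\big)^{1/4}\le C_4$$
for a constant $C_4\ge1$. Set $\rho=1/(16C_4)$. None of $t$, $k$ and $C_4$ depends on $\Delta_0$.

Since $cR_0=|R_0|$ everywhere, (8) and $\Delta\le\rho/2$ give
$$\Gamma(R_0)=\mathbf E_q\big[\,|R_0|(G-1)\big]\ge\Delta/3-2C_4\Delta^2\ge\Delta/4 .$$
Take $R=R_0/C_4$. □

The polynomial just constructed depends on the unknown $A$ and $p$. The algorithm need not find it, because any polynomial with a comparable value of $\Gamma$ gives a useful direction.

**Lemma 11** (Phase 5b: Contraction)**.** *We can compute a point of $\mathcal Q$ within distance $(1-\rho^2/2)\Delta$ of $p$ in the norm $\|\cdot\|_*$.*

*Proof.* Apply Lemma 9. Then maximize $\Gamma$, to within $\rho\Delta/4$, over polynomials of degree at most $\ell$ with $\|R\|_q\le1$. Estimate the value of the solution $R$ to within $\rho\Delta/4$.

If the estimate is below $3.5\rho\Delta$, the maximum is below $4\rho\Delta$. Lemma 10 then shows that $\|q-p\|_*<\Delta/2$, and we keep $q$.

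Otherwise $\Gamma(R)\ge3\rho\Delta$. By (1) and (8),
$$3\rho\Delta\le\mathbf E_q\big[\,|R|(G-1)\big]\le\mathbf E_q[\,|R|\,z\,]+2\Delta^2 .$$
As $\Delta\le\rho/2$, it follows that $\mathbf E_q[\,|R|\,z\,]\ge2\rho\Delta$. Define
$$u_i=\frac{w_i}{v_i(q)}\,\mathbf E_q\big[\,|R|(x_i-q_i)\big].$$
This vector involves only known objects. In the inner product of $\|\cdot\|_*$, we have
$$\langle u,p-q\rangle_*=\mathbf E_q[\,|R|\,z\,]\ge2\rho\Delta .$$
Bessel's inequality gives $\|u\|_*^2\le2\|R\|_q^2\le2$. Consequently,
$$\|q+\rho\Delta u-p\|_*^2\le\Delta^2-4\rho^2\Delta^2+2\rho^2\Delta^2\le(1-\rho^2)^2\Delta^2 .$$
Compute $q+\rho\Delta u$ to within $\rho^2\Delta/2$, and clip it to $\mathcal Q$. □

### 4.4 Complexity

**Theorem 3** (Recovering the Distribution)**.** *Fix $d$. There is a randomized CSQ algorithm with the following guarantee for every PTF $c$ of degree $d$ and every $p\in[0,1]^n$. Given $n$, $\zeta$ and $\delta$, it outputs a list of vectors in $[0,1]^n$ which, with probability at least $1-\delta$, contains a vector $q$ with $\sum_i|q_i-p_i|\le\zeta$. Its running time and inverse tolerance are polynomial in $n$, $1/\zeta$ and $\log(1/\delta)$.*

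*Proof.* Run Algorithm 1. For the correct guesses, Lemmas 5–8 reach distance $\Delta_0$. By Lemma 11, $O(\log(n/\zeta))$ further rounds reach $\Delta\le\zeta/\sqrt n$. Since $w_i\le1/4$, the free variables then have total error at most $\frac{\sqrt n}{2}\Delta\le\zeta/2$, as Lemma 5 requires.

It remains to account for precision and time. A run guesses constantly many indices, bits and real numbers, so there are polynomially many runs. In the correct run, the following are all at least an inverse polynomial: every denominator in (5) in absolute value, every $v_i(q)$ with $q\in\mathcal Q$, and every value of $\Delta$. Hence every error allowed above is at least an inverse polynomial, and all vectors can be rounded accordingly.

Every polynomial that the algorithm handles has constant degree and polynomially bounded coefficients. Indeed, $|a_S|\le N_q(R)$ in Phase 3, and $|a_S|\le\|R\|_q/\sqrt{v_S(q)}$ afterwards. So queries to monomials of constant degree determine each linear objective to the required accuracy, uniformly over its feasible set.

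Expectations under the known distribution $D_q$ are replaced by averages over a sample that the algorithm draws itself. Apply Hoeffding's bound, with a union bound over a net of the coefficient vectors. A sample of polynomial size then approximates $\mathbf E_q|R|$ within any given inverse polynomial $\gamma$, simultaneously for all $R$ in the relevant ball. The same holds for the expectations that define $u$. We choose the sample sizes so that the total failure probability in the correct run is at most $\delta$. In Lemma 9, where $\mathbf E_q|R|$ occurs in a constraint, rescaling $R$ shows that the optimum changes by a factor of at most $1+\gamma$.

Each resulting optimization maximizes an explicit concave function over an explicit convex set. That set contains a ball of inverse-polynomial radius and lies in a ball of polynomial radius. The ellipsoid method solves such problems in polynomial time (Grötschel, Lovász, & Schrijver, 1988).

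Finally, any run that violates the bounds valid for the correct run is abandoned. □

## 5. Uniform Setup

**Theorem 4** (Evolution with a Uniform Setup)**.** *For every fixed $d$, the class of PTFs of degree $d$ over $\{0,1\}^n$ is evolvable with Boolean loss and a uniform setup over $\{D_p:p\in[0,1]^n\}$.*

*Proof.* A PTF of degree $d$ is a halfspace over at most $(n+1)^d$ monomials. By Proposition 2, an efficient statistical query algorithm $\mathcal L$ learns it to performance $1-\varepsilon/2$ with high probability. Let $\tau$ be the tolerance of $\mathcal L$.

Apply Theorem 3 with $\zeta=\tau/8$, and run $\mathcal L$ once for each $q$ on the list, stopping it at its time bound. To answer a query $\psi_0(x)+b\,\psi_1(x)$, add two numbers:

- a sampled estimate of $\mathbf E_q\psi_0$, accurate within $\tau/4$;
- the answer to the correlational query $\psi_1$, with tolerance $\tau/2$.

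The total variation distance between $D_p$ and $D_q$ is at most $\sum_i|q_i-p_i|$. So for the accurate $q$ we have $|\mathbf E_p\psi_0-\mathbf E_q\psi_0|\le\tau/4$, and all answers in that run are valid.

Query the performance of each resulting hypothesis with tolerance $\varepsilon/4$, and return the best. Its performance is at least $1-\varepsilon$. This is an efficient CSQ algorithm that does not depend on $p$, so Proposition 1 applies. □

The final hypothesis $h$ also turns the list into a single estimate, since $|\mathbf E_p[c\,h\,x_i]-p_i|\le\varepsilon$ for every $i$. Thus, for these targets and distributions, *every* statistical query can be simulated by correlational ones.

**Corollary 1.** *Halfspaces with arbitrary real weights are evolvable with a uniform setup over all product distributions. For each fixed $k$, so are $k$-decision lists, $k$-CNF and $k$-DNF.*

*Proof.* A $k$-decision list is a PTF of degree $k$: give the indicator of its $j$-th term the weight $\pm3^{-j}$, according to the output of that term. Both $k$-CNF and $k$-DNF formulas are $k$-decision lists. □

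One might hope that a product distribution can be recovered from correlations with any learnable target. The next theorem rules this out, with a target that cancels the bias of the distribution. Like the lower bound of Feldman (2011), it makes many pairs of a target and a distribution look alike. Here all the distributions are products.

**Theorem 5** (A Uniform Setup Is Not Always Possible)**.** *Let $\mathcal D=\{D_p:p\in[1/3,2/3]^n\}$. There is a class $\mathcal C$ of efficiently computable functions with the following properties.*

1. *For every $D_p\in\mathcal D$, the class $\mathcal C$ is evolvable under $D_p$ when $p$ is given.*
2. *A CSQ algorithm that reaches performance $3/4$ with probability $1/2$, for all targets in $\mathcal C$ and all distributions in $\mathcal D$, needs $2^{\Omega(\sqrt n)}$ queries or tolerance $2^{-\Omega(\sqrt n)}$.*

*In particular, $\mathcal C$ is not evolvable with a uniform setup over $\mathcal D$.*

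*Proof.* We write bits as $\pm1$. Let $m$ be large and even, and let $n=m(m+1)$; other dimensions are handled by padding. Split the variables into blocks $x,z^1,\dots,z^m\in\{-1,1\}^m$. For $S\subseteq[m]$ with $|S|=m/2$, define
$$G_S(x)=\prod_{i\in S}\Big(1+\frac{x_i}m\Big),\qquad g_S=\frac1{2G_S},\qquad u_S(z)=\sum_{j=1}^m2^{-j}\prod_{i\in S}z_i^j .$$
Then $1/2\le G_S\le2$ and $1/4\le g_S\le1$. The class $\mathcal C$ consists of the functions $c_S=\operatorname{sgn}(g_S(x)-u_S(z))$.

If the $m$ parities in $u_S$ are independent and unbiased, then $u_S$ is uniform on the midpoints of $2^m$ equal subintervals of $[-1,1]$. In that case
$$\big|\mathbf E_z[c_S(x,z)]-g_S(x)\big|\le2^{-m}. \tag{12}$$

**Known distribution.** Under $D_p\in\mathcal D$, the parities are independent and have bias at most $3^{-m/2}$. So (12) holds with error $2^{-\Omega(m)}$. Consider
$$\mathbf E_p[c_S\mid x_i=-1]-\mathbf E_p[c_S\mid x_i=1].$$
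This is $0$ for $i\notin S$, and at least $1/(2m)-2^{-\Omega(m)}$ for $i\in S$. When $p_i$ is known, it can be estimated by one correlational query. Thus $m$ queries identify $S$, and Proposition 1 gives the first claim.

**Unknown distribution.** Let $U$ be the uniform distribution, and let $D_S$ have density $G_S$ with respect to $U$. This is a product distribution in $\mathcal D$. By (12), with $z$ uniform,
$$G_Sc_S=\tfrac12+e_S+H_S,\qquad\text{where }\ |e_S|\le2^{1-m}\ \text{ and }\ H_S=G_S\cdot(c_S-\mathbf E_zc_S).$$
Every Fourier character of $H_S$ uses either no variable or exactly the set $S$ in each block $z^j$, and it uses $S$ in at least one block. Hence the functions $H_S$ are pairwise orthogonal under $U$. Each has norm at most $2$.

Let $\tau=2^{-m/4}$. By Bessel's inequality, a query $\varphi$ satisfies $|\mathbf E_U[H_S\varphi]|>\tau/2$ for at most $16/\tau^2$ sets $S$. For every other $S$, the number $\frac12\mathbf E_U\varphi$ is within $\tau$ of $\mathbf E_{D_S}[c_S\varphi]$. Let the oracle return this number whenever it is a valid answer.

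Consider an algorithm that makes at most $2^{m/4}$ queries of tolerance at least $\tau$. Fix its random bits and follow its run on the answers $\frac12\mathbf E_U\varphi$, counting its output $h$ as one more query. This run does not depend on $S$. For all but $32\cdot2^{3m/4}$ sets $S$, it is the actual run, and
$$\mathrm{Perf}_{D_S}(h,c_S)\le\tfrac12+\tau<\tfrac34 .$$
There are at least $2^m/(m+1)$ sets $S$. For a uniformly random $S$, the algorithm therefore succeeds with probability $o(1)$. This proves the second claim, and the final statement follows from Proposition 1. □

## 6. Conclusion

When the variables are independent, threshold functions of bounded degree can evolve without any knowledge of the distribution. Their correlations refute every nearby wrong distribution at constant degree, and each refutation can be turned into a correction. Theorem 5 shows that this depends on the structure of the target, since other targets can hide the distribution.

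Several questions remain. Can a mutation operator as simple as that of the (1+1) evolutionary algorithm evolve halfspaces in a natural representation under all product distributions, with a small polynomial bound? Does Theorem 4 extend to dependent variables, such as Markov chains or Ising models? Finally, does it extend to every class that is learnable from statistical queries under *all* distributions? Theorem 5 does not exclude this.
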